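# The Price of Bandit Information with Two Observations per Round

Claude

*Autonomous unpublished manuscript*

## Abstract

We study adversarial linear bandits in which the learner plays two actions per round and observes the difference of their losses. With one action per round, two well-known conjectures are false. Regret in dimension $d$ can exceed the full information regret by a factor much larger than $\sqrt d$ (Shamir, 2015). Regret over $T$ rounds with combinatorial actions of size $m$ can be much larger than $m\sqrt{dT}$ (Cohen et al., 2017). We prove that a second observation makes both conjectures true up to logarithmic factors. For every family of $m$-element subsets of $d$ items, the *Nested Overlap Difference Estimation* (NODE) algorithm has regret $\tilde O(m\sqrt{dT})$. This improves the best previous bound by a factor of $\sqrt m$, and we give a lower bound of $\Omega(m\sqrt{dT})$. More generally, for every compact action set, convex or not, and every symmetric compact loss set, the minimax regret is at most $O(\sqrt d\ln^2T)$ times its full information value. With $M\le d$ pairs per round and $T\ge dM$, both upper bounds improve by a factor of $\sqrt M$, which is again tight up to logarithms.

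## 1 Introduction

A basic question in online learning is how much regret is caused by not seeing the losses. In online linear optimization a learner repeatedly picks an action $a$ from a set $\mathcal A\subset\mathbb R^d$ and pays $\langle\ell_t,a\rangle$. With *full information* it then sees $\ell_t$, and with *bandit feedback* it sees only what it paid. The ratio of the two minimax regrets is the *price of bandit information* (Dani et al., 2007). An important special case is *combinatorial bandits* (Cesa-Bianchi and Lugosi, 2012), where an action is a set of $m$ out of $d$ items and its loss is the sum of the item losses. We consider a small strengthening of bandit feedback, in which the learner plays two actions and sees the difference of their losses.

As an example, consider routing when only end-to-end delays can be measured. Congestion that affects the whole network can hide the contribution of any single link. Sending two packets at the same time allows a comparison under identical conditions. Both packets must follow actual routes, however, and two routes may differ in many links.

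Our aim is to determine what the second observation is worth. With one observation, Dani et al. (2007) conjectured that the price of bandit information is at most of order $\sqrt d$, and Shamir (2015) showed that it can be of order $d$. In the combinatorial case the full information regret is $\tilde O(m\sqrt T)$ (Koolen et al., 2010), and the bandit regret is $\tilde O(m^{3/2}\sqrt{dT})$ (Bubeck et al., 2012). Audibert et al. (2014) conjectured that the true bandit rate is $m\sqrt{dT}$. Cohen et al. (2017) refuted this by showing that $m^{3/2}\sqrt{dT}$ is tight up to logarithms, and Ito et al. (2019) sharpened their bound.

A second observation is known to help in several settings. On convex domains, two nearby points give a directional derivative, which leads to a price of about $\sqrt d$ in Euclidean and simplex geometries (Agarwal et al., 2010; Duchi et al., 2015; Shamir, 2017). A discrete action set need not contain nearby points. For multi-armed bandits, which is the case $m=1$, Thune and Seldin (2018) use importance-weighted loss differences to cancel a shift common to all arms. Two-point feedback without convexity has recently been studied by Zuo (2026) for ordered experts, and by Eldowa and Gaillard (2026), who play two coupled draws from a discretized class of policies. A fixed discretization does not resolve the combinatorial problem. There are families of $e^{\Omega(m)}$ sets in which any two differ in $\Omega(m)$ items, so every pair is separated by $\Omega(m)$ under some loss vector. To our knowledge, no bound better than $\tilde O(m^{3/2}\sqrt{dT})$ was known for general combinatorial actions with two observations.

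We show that the optimal rate is $\tilde\Theta(m\sqrt{dT})$. Our algorithm plays two actions that are conditioned to share $k$ randomly chosen items. For any fixed loss vector, their losses then differ by $\tilde O(m/\sqrt k)$ with high probability, while describing $k$ items takes only $k\ln d$ nats. Regret is governed by the product of squared range and description length, and this product is $\tilde O(m^2)$ for every $k$. We then prove that the price of information with two observations is $\tilde O(\sqrt d)$ for every action set and every symmetric loss set. In that proof the shared items are replaced by a partition of the actions that is refined during the game.

We use several existing techniques. Conditioning on random coordinates is a standard way to reduce correlations (Montanari, 2008; Raghavendra and Tan, 2012). Algorithmic chaining and nested entropies over fixed hierarchies appear in Cesa-Bianchi et al. (2017) and Martin et al. (2022). The general bound uses minimax duality as in Bubeck et al. (2015), sequential dimensions (Rakhlin et al., 2015), and the information-theoretic analysis of posterior sampling (Russo and Van Roy, 2016). Compressed and chained versions of that analysis are due to Dong and Van Roy (2018) and Gouverneur et al. (2024).

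Section 2 defines the game, and Section 3 describes the algorithm. Section 4 states the results. They are proved in Section 5 and the appendices.

## 2 Problem Setting

The game is specified by nonempty compact sets $\mathcal A,\mathcal L\subset\mathbb R^d$ with $d\ge2$, a horizon $T$, and a number $M\in[d]:=\{1,\dots,d\}$. All of these are known to the learner, and the main case is $M=1$. An oblivious adversary fixes $\ell_1,\dots,\ell_T\in\mathcal L$. In round $t$ the learner selects $M$ pairs of actions $(A_{t,i},B_{t,i})\in\mathcal A^2$ and then observes the differences $\langle\ell_t,A_{t,i}-B_{t,i}\rangle$. Writing $\bar A_t$ for the average of the $2M$ actions, the *expected regret* is

$$
\mathcal R_T:=\mathbb E\Big[\sum_{t=1}^T\langle\ell_t,\bar A_t\rangle\Big]-\min_{a\in\mathcal A}\sum_{t=1}^T\langle\ell_t,a\rangle .
$$

We denote its minimax value by $\mathcal V_T^M(\mathcal A,\mathcal L)$. We write $\mathcal V_T^{\rm full}(\mathcal A,\mathcal L)$ for the minimax value when $\ell_t$ is revealed after round $t$. The largest possible loss difference is

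$$
\rho:=\max\{\langle\ell,a-b\rangle:\ \ell\in\mathcal L,\ a,b\in\mathcal A\}.
$$

#### Combinatorial actions

In the combinatorial setting $\mathcal L=[0,1]^d$, and $\mathcal A$ is any nonempty set of vectors in $\{0,1\}^d$ with exactly $m\ge1$ ones. Thus $\rho\le m$. We identify an action with its set of items. Actions with at most $m$ items are covered by adding $m$ dummy items of zero loss.

#### General actions

In the general setting $\mathcal A$ is arbitrary and $\mathcal L$ is *symmetric*, meaning $\mathcal L=-\mathcal L$. For instance, $\mathcal L$ may be the unit ball of any norm.

#### Variants of the protocol

One could reveal all $2M$ losses, or charge only for the first action and treat the others as free observations. Our results hold in these variants too. In the upper bounds all actions of a round have the same distribution, and the lower bound is proved with all losses revealed and for either way of charging.

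## 3 Algorithm

*Nested Overlap Difference Estimation* (NODE) is a follow-the-regularized-leader algorithm on distributions over actions. It splits an action into increments at several scales and estimates the loss of each increment from pairs sampled at that scale. We first describe this construction in general form, because both upper bounds use it.

A *hierarchy* of depth $J$ is a finitely supported joint distribution of an action $A$ and labels $Z_0,\dots,Z_J$. We require that $Z_0$ is constant, that $Z_{j-1}$ is a function of $Z_j$, and that $A$ is a function of $Z_J$. For $j\in[J]$ let

$$
v_j(Z_j):=\mathbb E[A\mid Z_j]-\mathbb E[A\mid Z_{j-1}],\qquad \Sigma_j:=2\,\mathbb E\big[\operatorname{Cov}(A\mid Z_{j-1})\big].
$$

Telescoping, the tower rule and the law of total variance give

$$
\sum_{j=1}^Jv_j(Z_j)=A-\mathbb E A,\qquad \mathbb E\,v_j(Z_j)=0,\qquad 2\,\mathbb E\big[v_j(Z_j)v_j(Z_j)^\top\big]\preceq\Sigma_j. \tag{1}
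$$

A *level-$j$ pair* is generated by drawing $Z_{j-1}$ and then drawing two actions independently from the conditional distribution of $A$ given $Z_{j-1}$. Each of them is distributed as $A$, and their difference $U$ satisfies $\mathbb E[UU^\top]=\Sigma_j$.

To *play the hierarchy*, the learner draws, independently for each $i\in[M]$, a uniform level $j_i\in[J]$ and a level-$j_i$ pair with difference $U_i$. Given thresholds $\tau_j>0$ and maps $c_j:\mathbb R\to[-\tau_j,\tau_j]$, it forms the estimators

$$
\hat\ell_j:=\frac JM\sum_{i=1}^M\mathbf 1(j_i=j)\;c_j(\langle\ell,U_i\rangle)\;\Sigma_j^+U_i, \tag{2}
$$

where $\Sigma_j^+$ is the pseudoinverse. This is the least squares estimator of Dani et al. (2007), applied to loss differences as in Thune and Seldin (2018). Given learning rates $\eta_j$, each value $z$ in the support of $Z_j$ receives the *score*

$$
y_j(z):=\max\Big\{\langle\hat\ell_j,v_j(z)\rangle-\eta_js_j(z),\ -\frac1{\eta_j}\Big\},\qquad s_j(z):=\frac{J\tau_j^2}{M}\,v_j(z)^\top\Sigma_j^+v_j(z). \tag{3}
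$$

The term $\eta_js_j(z)$ is a variance bonus of the kind used by Bartlett et al. (2008). Here it compensates for both truncations, so no forced exploration is needed.

NODE uses the following hierarchy. Given a distribution $p$ on $\mathcal A$, draw $A\sim p$ and list its $m$ items in uniformly random order. Let $Z_j$ consist of the first $\min\{2^j,m\}$ entries of the list for $j\ge1$, and let $Z_0$ be empty. We write $p^{(j)}$ for the distribution of $Z_j$, which is linear in $p$. The map $c_j$ is clipping to $[-\tau_j,\tau_j]$. The parameters are $J:=\max\{1,\lceil\log_2m\rceil\}$ and

$$
\tau_j^2:=\frac{4m^2\ln(d^2T)}{2^j},\qquad h_j:=2^{j+1}\ln d,\qquad \eta_j:=\min\Big\{\frac1{2m},\ \frac1{2\tau_j}\sqrt{\frac{Mh_j}{JdT}}\Big\}. \tag{4}
$$

With $H$ denoting Shannon entropy, the regularizer is $\Psi(p):=-\sum_jH(p^{(j)})/\eta_j$.

---

**Algorithm 1: Nested Overlap Difference Estimation (NODE)**

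For $t=1,\dots,T$:

1. Let $p_t$ minimize $\sum_{s<t}\langle p,Y_s\rangle+\Psi(p)$ over distributions $p$ on $\mathcal A$.
2. Play the hierarchy of $p_t$ and observe the $M$ loss differences.
3. Compute the scores $y_{t,j}$ by (2) and (3).
4. For each $a\in\mathcal A$, let $Y_t(a)$ be the average of $\sum_jy_{t,j}(Z_j)$ over all orderings of $a$.

---

The regularizer is convex, and its last term involves $H(p^{(J)})=H(p)+\ln m!$. The minimizer $p_t$ is therefore unique and has full support, so step 4 is well defined.

## 4 Main Results

We first give upper and lower bounds for combinatorial actions. We then bound the price of information for general actions.

### 4.1 Regret Upper Bound for Combinatorial Actions

**Theorem 1.** *For every combinatorial action set and every loss sequence in $[0,1]^d$, NODE satisfies*

$$
\mathcal R_T\le12\,m\sqrt{\frac{dT}{M}\,J^3\ln d\,\ln(d^2T)}+16\,m^2\ln d .
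$$

The proof is in Section 5.1. The bound is $\tilde O(m\sqrt{dT/M})$ when $T\ge dM$. For $M=1$ the regret is $\tilde O(m\sqrt{dT})$ at every horizon, since $\mathcal R_T\le mT\le m\sqrt{dT}$ when $T<d$.

Adding a constant to all item losses of a round changes neither the feedback nor the regret. If the item losses within each round are known to differ by at most $\varepsilon$, rescaling therefore multiplies the bound by $\varepsilon$.

### 4.2 Regret Lower Bound for Combinatorial Actions

Let $d=mn$ for an integer $n\ge2$, and split the items into $m$ groups of size $n$. The *multitask* action set consists of all sets with one item from each group.

**Theorem 2.** *For the multitask action set and $T\ge d$,*

$$
\mathcal V_T^1\ge\frac{m\sqrt{dT}}{160},\qquad\text{and}\qquad \mathcal V_T^M\ge c\,m\sqrt{\frac{dT}{M\ln(dT)}}\quad\text{for all }M\in[d],
$$

*where $c>0$ is a universal constant.*

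The proof is in Appendix A. Audibert et al. (2014) proved a bound of order $m\sqrt{dT}$ for this action set with one observation. With two observations the learner can isolate a single group, so our proof must account for how it divides its measurements among the groups.

Together with Cohen et al. (2017), Theorems 1 and 2 show that the second observation reduces the worst-case regret by a factor of $\sqrt m$, up to logarithms. Further observations give only the usual square-root improvement.

### 4.3 Regret Upper Bound for General Actions

**Theorem 3.** *There is a universal constant $C$ with the following property. Let $\mathcal A\subset\mathbb R^d$ be compact, and let $\mathcal L\subset\mathbb R^d$ be compact and symmetric. If $M=1$ or $T\ge dM$, then*

$$
\mathcal V_T^M(\mathcal A,\mathcal L)\le C\ln^2(2T)\,\sqrt{\frac dM}\ \mathcal V_T^{\rm full}(\mathcal A,\mathcal L).
$$

The proof is in Section 5.2. The comparison holds for each pair $(\mathcal A,\mathcal L)$ separately and has no additive term. For example, with losses in the Euclidean unit ball, two observations give regret $\tilde O(\sqrt{dT})$ on every compact subset of that ball. With one observation, some subsets require regret of order $d\sqrt T$ (Shamir, 2015).

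The factor $\sqrt{d/M}$ cannot be improved beyond logarithms. This follows from Theorem 2, after shifting the losses to $[-\frac12,\frac12]^d$, because the full information regret there is $\tilde O(m\sqrt T)$.

## 5 Proofs

We prove Theorems 1 and 3 here. The supporting lemmas are proved in Appendices B and C.

### 5.1 Proof of Theorem 1

We need two lemmas. The first describes a single round with an arbitrary hierarchy. With $U$ the difference of a level-$j$ pair, define

$$
\beta_j(\ell):=\frac{M}{2\tau_j^2}\,\mathbb E\Big[\big(\langle\ell,U\rangle-c_j(\langle\ell,U\rangle)\big)^2\Big],\qquad G_j:=\ln\sum_z\mathbb P(Z_j=z)\,e^{-\eta_jy_j(z)} .
$$

**Lemma 1.** *Play a hierarchy against a fixed $\ell\in\mathcal L$, and suppose that $2\rho\eta_j\le1$. Then, for every $z$ in the support of $Z_j$,*

$$
\mathbb E\,y_j(z)\le\langle\ell,v_j(z)\rangle+\frac{\beta_j(\ell)}{\eta_j},\qquad\text{and}\qquad \mathbb E\,G_j\le\frac{4\eta_j^2\tau_j^2Jd}{M}.
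$$

The second lemma says that clipping has little effect on actions that share random items.

**Lemma 2.** *For the hierarchy and parameters of NODE, $\beta_j(\ell)\le1/T$ for every $p$, every $j$ and every $\ell\in[0,1]^d$.*

We also use two elementary facts. For distributions $q\ll p$ on a finite set and any function $y$, the Gibbs variational inequality states that

$$
-\eta\langle q,y\rangle\le\mathrm{KL}(q\|p)+\ln\langle p,e^{-\eta y}\rangle. \tag{5}
$$

For $r,h,\tau>0$, the choice $\eta=\min\{\frac1{2r},\frac1{2\tau}\sqrt{Mh/(JdT)}\}$ gives

$$
\frac h\eta+\frac{4\eta\tau^2JdT}{M}\le2rh+4\tau\sqrt{\frac{hJdT}{M}}. \tag{6}
$$

**Proof of Theorem 1.** Let $F_t(p):=\sum_{s\le t}\langle p,Y_s\rangle+\Psi(p)$. The minimizer $p_t$ of $F_{t-1}$ lies in the relative interior of the simplex. Hence $F_{t-1}(q)-F_{t-1}(p_t)$ equals the Bregman divergence of $\Psi$, which is $\sum_j\mathrm{KL}(q^{(j)}\|p_t^{(j)})/\eta_j$. By step 4 of the algorithm, $\langle q,Y_t\rangle=\sum_j\langle q^{(j)},y_{t,j}\rangle$. Applying (5) at each level, we obtain for every $q$

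$$
F_t(q)-F_{t-1}(p_t)=\sum_j\Big(\langle q^{(j)},y_{t,j}\rangle+\frac{\mathrm{KL}(q^{(j)}\|p_t^{(j)})}{\eta_j}\Big)\ge-\sum_j\frac{G_{t,j}}{\eta_j}.
$$

Minimize over $q$ and sum over $t$. Since $Z_j$ takes at most $d^{2^j}$ values, $\min F_0\ge-\sum_j2^j\ln d/\eta_j$. Since $\Psi\le0$, we have $\min F_T\le\sum_tY_t(a)$ for every action $a$. Thus

$$
-\sum_{t=1}^TY_t(a)\le\sum_j\frac1{\eta_j}\Big(2^j\ln d+\sum_{t=1}^TG_{t,j}\Big). \tag{7}
$$

Let $\mathbb E_t$ denote expectation given the past, and let $x_t=\mathbb E_t\bar A_t$ be the mean of $p_t$. By (1), the increments along any ordering of $a$ sum to $a-x_t$. Lemmas 1 and 2 therefore give

$$
\mathbb E_tY_t(a)\le\langle\ell_t,a-x_t\rangle+\sum_j\frac1{T\eta_j}.
$$

Let $a$ be the best action and take expectations in (7). Using the second part of Lemma 1, the inequality $2^j\ln d+1\le h_j$, and (6) with $r=m$, we get

$$
\mathcal R_T\le\sum_j\Big(\frac{h_j}{\eta_j}+\frac{4\eta_j\tau_j^2JdT}{M}\Big)\le\sum_j\Big(2mh_j+4\tau_j\sqrt{\frac{h_jJdT}{M}}\Big).
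$$

At every level $\tau_j^2h_j=8m^2\ln d\,\ln(d^2T)$. Moreover $\sum_jh_j\le2^{J+2}\ln d\le8m\ln d$. The theorem follows because $4\sqrt8\le12$. $\square$

### 5.2 Proof of Theorem 3

A general action has no items to sample. We instead label actions by their approximate losses on a sequence of test vectors. Two lemmas show that these labels have short descriptions whenever the full information regret is small.

Consider a complete binary tree whose internal nodes carry pairs $(g,r)\in\mathcal L\times\mathbb R$. A finite set $S\subseteq\mathcal A$ *$\alpha$-shatters* the tree if, for every path from the root to a leaf, some $a\in S$ satisfies $\langle g,a\rangle\ge r+\alpha/2$ at all right turns and $\langle g,a\rangle\le r-\alpha/2$ at all left turns. The *sequential fat-shattering dimension* $\operatorname{fat}_\alpha(S)$ is the largest depth of such a tree, with $\operatorname{fat}_\alpha(\emptyset)=-1$. Both lemmas below are versions of arguments of Ben-David et al. (2009) and Rakhlin et al. (2015).

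**Lemma 3.** *If $\mathcal L$ is symmetric, then for every finite nonempty $S\subseteq\mathcal A$ and every $\alpha>0$,*

$$
\mathcal V_T^{\rm full}(\mathcal A,\mathcal L)\ge\frac\alpha4\sqrt{T\min\{\operatorname{fat}_\alpha(S),T\}} .
$$

**Lemma 4.** *Let $\mathcal N\subseteq\mathcal A$ be finite and let $\alpha>0$. There is a rule that assigns an $\alpha$-record to each $a\in\mathcal N$ and each test sequence $g_1,\dots,g_N\in\mathcal L$, with the following properties.*

1. *The record is a list of at most $\operatorname{fat}_\alpha(\mathcal N)$ entries of the form $(i,\lfloor\langle g_i,a\rangle/\alpha\rfloor)$.*
2. *The record for a prefix $g_1,\dots,g_{N'}$ is obtained by deleting the entries with $i>N'$.*
3. *If $a$ and $b$ have the same record, then $|\langle g_i,a-b\rangle|\le2\alpha$ for all $i\le N$.*

**Proof of Theorem 3.** Write $V:=\mathcal V_T^{\rm full}(\mathcal A,\mathcal L)$. The case $\rho=0$ is trivial, so we rescale to $\rho=1$. Translating $\mathcal A$ changes neither game, so we assume $0\in\mathcal A$. Then $|\langle\ell,a\rangle|\le1$ on $\mathcal L\times\mathcal A$. Lemma 3, applied with $\alpha=1$ to two actions that attain $\rho$, gives

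$$
V\ge\sqrt T/4. \tag{8}
$$

If $M=1$ and $T<d$, every strategy has regret at most $T\le4\sqrt d\,V$. We may therefore assume $T\ge dM\ge2$.

*Reduction to a Bayesian game.* The set $\mathcal A$ lies in the unit ball of the seminorm $x\mapsto\max_{\ell\in\mathcal L}|\langle\ell,x\rangle|$. By the volume argument, it has a $1/T$-net $\mathcal N\subseteq\mathcal A$ with $|\mathcal N|\le(3T)^d$. Restricting the comparator to $\mathcal N$ changes the regret by at most $1$. We also restrict the learner to play in $\mathcal N$ and to round each observed difference toward zero to a multiple of $T^{-2}$.

The learner now has finitely many deterministic strategies. By the minimax theorem (Sion, 1958), it suffices to bound the expected regret under an arbitrary, known, finitely supported prior on $\mathcal L^T$.

Fix such a prior, and let $a^\star\in\mathcal N$ be a best action for the random loss sequence. Let $O_t$ consist of the levels, pairs and rounded differences of round $t$. We write $\mathbb P_t$ and $\mathbb E_t$ for conditioning on $O_{<t}$.

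*The strategy.* Put $J:=\lceil\log_2d\rceil$ and $\tau_j:=2^{2-j}$, so that $\tau_j\ge2/d$. Let $c_j$ be rounding followed by clipping to $[-\tau_j,\tau_j]$. For each $j\in[J-1]$ we maintain a test sequence, initially empty.

In round $t$, call a pair $(a,b)\in\mathcal N^2$ *$j$-far* if

$$
\mathbb P_t\big(|\langle\ell_t,a-b\rangle|>2^{1-j}\big)>T^{-3}.
$$

Let $N:=\lceil2dT^3\ln(3T)\rceil$. There is a list of $N$ vectors in $\mathcal L$ that contains, for every $j$-far pair, a vector $g$ with $|\langle g,a-b\rangle|>2^{1-j}$. Indeed, $N$ independent draws from the conditional distribution of $\ell_t$ fail to have this property with probability at most $|\mathcal N|^2(1-T^{-3})^N<1$. Choose such a list as a function of $O_{<t}$ and append it to the $j$-th test sequence.

For $j<J$, let $z_{t,j}(a)$ be the tuple whose $i$-th component, for $i\le j$, is the $2^{-i}$-record of $a$ on the current $i$-th test sequence. Let $z_{t,J}(a):=a$. The learner plays the hierarchy in which $A$ follows the posterior distribution of $a^\star$ and $Z_j=z_{t,j}(A)$. Given $O_{<t}$, its draws are independent of $(\ell_t,a^\star)$.

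For $j\ge2$, the two actions of a level-$j$ pair have the same $2^{1-j}$-record. By Lemma 4 and the choice of tests, the pair is not $(j-1)$-far. Its loss difference thus exceeds $\tau_j$ in absolute value with probability at most $T^{-3}$. For $j=1$ this never happens, since $\tau_1=2$. The error of $c_j$ is at most $T^{-2}$ within the threshold and at most $1$ beyond it. Since $Md^2\le T^2$,

$$
\mathbb E_t\,\beta_j(\ell_t)\le\frac{Md^2}{8}\big(T^{-4}+T^{-3}\big)\le\frac1T. \tag{9}
$$

*Regret in terms of information.* The scores are needed only for the analysis, with rates $\eta_j\le1/2$ to be chosen below. Write $Z^\star_{t,j}:=z_{t,j}(a^\star)$. Its conditional distribution given $O_{<t}$ is that of $Z_j$. Use (1), apply Lemma 1 conditionally on $(\ell_t,a^\star)$, and then use (9):

$$
\mathbb E_t\langle\ell_t,\bar A_t-a^\star\rangle=-\sum_j\mathbb E_t\langle\ell_t,v_{t,j}(Z^\star_{t,j})\rangle\le\sum_j\Big(-\mathbb E_t\,y_{t,j}(Z^\star_{t,j})+\frac1{T\eta_j}\Big).
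$$

The function $y_{t,j}$ is determined by $O_{\le t}$. Apply (5) with $q$ and $p$ the distributions of $Z^\star_{t,j}$ given $O_{\le t}$ and given $O_{<t}$, respectively. The expected divergence is a conditional mutual information, so

$$
-\eta_j\,\mathbb E\,y_{t,j}(Z^\star_{t,j})\le I(Z^\star_{t,j};O_t\mid O_{<t})+\mathbb E\,G_{t,j}.
$$

Let $K_j:=\sum_tI(Z^\star_{t,j};O_t\mid O_{<t})$. By the second part of Lemma 1, the expected regret against $a^\star$ is at most

$$
\sum_j\Big(\frac{K_j+1}{\eta_j}+\frac{4\eta_j\tau_j^2JdT}{M}\Big). \tag{10}
$$

*Bounding the information.* The label $Z^\star_{t,j}$ is a function of $a^\star$ and $O_{<t}$. Data processing and the chain rule give

$$
K_j\le I(a^\star;O_{\le T})\le d\ln(3T).
$$

For $j<J$ there is a second bound. Although the tests depend on the history, property 2 of Lemma 4 makes $Z^\star_{t,j}$ a fixed function of the final label $Z^\star_{T,j}$. Write $D_i:=\operatorname{fat}_{2^{-i}}(\mathcal N)$. An entry of a $2^{-i}$-record has at most $NT(2^{i+1}+1)$ possible values, which is polynomial in $T$. Hence

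$$
K_j\le\sum_tI(Z^\star_{T,j};O_t\mid O_{<t})\le H(Z^\star_{T,j})\le\sum_{i\le j}D_i\ln\big(1+NT(2^{i+1}+1)\big)=O(\ln T)\sum_{i\le j}D_i .
$$

Since $d\le T$, Lemma 3 gives

$$
\min\Big\{\sum_{i\le j}D_i,\ d\Big\}\le\sum_{i\le j}\min\{D_i,T\}\le\sum_{i\le j}\frac{16\cdot4^iV^2}{T}\le\frac{22\cdot4^jV^2}{T}.
$$

At the last level, (8) gives $d\le4^J\le16\cdot4^JV^2/T$. It also gives $4^jV^2/T\ge1/4$ for all $j\ge1$. There is therefore a universal constant $C_1$ such that, for all $j\in[J]$,

$$
K_j+1\le h_j:=C_1\ln T\cdot\min\{4^jV^2/T,\ d\}.
$$

Choose $\eta_j$ as in (6) with $r=1$. We have $\tau_j^2h_j\le16C_1V^2\ln T/T$, so (10) yields

$$
\mathcal V_T^M\le1+2C_1Jd\ln T+16\sqrt{C_1J^3\ln T}\,\sqrt{d/M}\;V .
$$

Finally, $J\le\log_2(2T)$, and $d\le\sqrt{dT/M}\le4\sqrt{d/M}\,V$ by (8). This proves the theorem. $\square$

## 6 Discussion

With two observations per round, the rates conjectured by Dani et al. (2007) and Audibert et al. (2014) hold up to logarithmic factors. The action set need not be convex, both actions may be charged, and only the difference of their losses has to be observed.

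The results concern regret and not running time. NODE is explicit, but a direct implementation takes time exponential in $m$, and the strategy of Theorem 3 is obtained through minimax duality. We do not know whether regret $\tilde O(m\sqrt{dT})$ can be achieved in polynomial time with a linear optimization oracle. The optimal logarithmic factors also remain open.

## A Proof of Theorem 2

Index the items by $(i,k)\in[m]\times[n]$. Draw $\theta_1,\dots,\theta_m$ independently, where $\theta_i=0$ with probability $1/2$ and $\theta_i$ is otherwise uniform on $[n]$. Given $\theta$, all item losses are independent across items and rounds, with means

$$
\mathbb E[\ell_t(i,k)\mid\theta]=\tfrac12-\gamma\,\mathbf 1(\theta_i=k).
$$

By conditioning on its random seed, we may take the learner to be deterministic. Let $\mathbb E_{ik}$ denote expectation given $\theta_i=k$.

We will use two loss distributions with the following property. Fix the coordinates of $\theta$ other than $\theta_i$, and fix the actions of round $t$. Then the divergence $\mathrm{KL}(P_0\|P_k)$ between the feedback distributions under $\theta_i=0$ and under $\theta_i=k$ is at most $\gamma^2w_t(i,k)$. Here $w_t\ge0$ depends only on the actions and satisfies $\sum_{i,k}w_t(i,k)\le W$. We set $\gamma:=\frac14\sqrt{d/(WT)}$.

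Let $f_{ik}\in[0,1]$ be the fraction of charged actions that contain $(i,k)$, and let $N_{ik}:=\sum_tw_t(i,k)$. The chain rule and Pinsker's inequality give

$$
\mathbb E_{ik}f_{ik}\le\mathbb E_{i0}f_{ik}+\gamma\sqrt{\mathbb E_{i0}N_{ik}/2}\le\mathbb E_{i0}f_{ik}+\gamma\sqrt{\mathbb EN_{ik}},
$$

where the second step uses $\mathbb P(\theta_i=0)=1/2$. We have $\sum_kf_{ik}=1$ and $\sum_{i,k}N_{ik}\le WT$. By Jensen's inequality,

$$
\frac1d\sum_{i,k}\mathbb E_{ik}f_{ik}\le\frac1n+\gamma\sqrt{\frac{WT}d}\le\frac34 .
$$

Let $R$ be the realized regret against an action that contains $(i,\theta_i)$ whenever $\theta_i\ne0$. Then

$$
\mathbb ER=\frac{\gamma Tm}2\Big(1-\frac1d\sum_{i,k}\mathbb E_{ik}f_{ik}\Big)\ge\frac m{32}\sqrt{\frac{dT}W}. \tag{11}
$$

**One pair.** Take Bernoulli losses. When the learner plays $A$ and $B$, reveal the total losses of the three disjoint parts $A\cap B$, $A\setminus B$ and $B\setminus A$. These determine the losses of both actions. An item outside the three parts contributes no divergence.

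Suppose $(i,k)$ lies in a part of size $r$, and assume $\gamma\le1/4$. Each other loss in that part can be generated as a fair coin which, with probability $0$ or $2\gamma$, is replaced by zero. The number $N$ of coins that are not replaced stochastically dominates $\mathrm{Bin}(r-1,1/2)$, so $\mathbb E[1/(N+1)]\le2/r$. Revealing $N$ can only increase the divergence.

Given $N$ and $\theta_i=0$, the total $S$ of the part is $\mathrm{Bin}(N+1,1/2)$. By exchangeability, the likelihood ratio of the alternative $\theta_i=k$ is $1-2\gamma X$, where $X:=2S/(N+1)-1$ has mean $0$ and variance $1/(N+1)$. Since $-\ln(1-x)\le x+x^2$ for $x\le1/2$, the divergence is at most $\mathbb E[4\gamma^2/(N+1)]\le8\gamma^2/r$.

Summing over the items of the three parts, we may take $W=24$. The assumption $\gamma\le1/4$ holds because $T\ge d$. The first bound follows from (11), since $32\sqrt{24}\le160$.

**Several pairs.** Take Gaussian losses of variance $\sigma^2:=1/(32\ln(2^{17}d^2T^2))$, and extend the learner arbitrarily to feedback that bounded losses cannot produce. Let $\Pi_t$ be the orthogonal projection onto the span of the $2M$ actions. Observing their losses is equivalent to observing $\Pi_t\ell_t$. We may therefore take $w_t(i,k)=\|\Pi_te_{ik}\|_2^2/(2\sigma^2)$ and $W=M/\sigma^2$. Then $\gamma\le\sigma/4$, and (11) gives $\mathbb ER\ge\frac\sigma{32}m\sqrt{dT/M}$.

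Let $\mathcal E$ be the event that every item loss is within $1/4$ of its mean. On $\mathcal E$ all losses lie in $[0,1]$, and

$$
\mathbb P(\mathcal E^c)\le2dT\,e^{-1/(32\sigma^2)}=\frac{2^{-16}}{dT}.
$$

A difference of two actions has Euclidean norm at most $\sqrt{2m}$ and is orthogonal to the all-ones vector. Thus $|R|\le\sqrt{2m}\sum_t\|\ell_t-\frac12\mathbf 1\|_2$, which gives $\sqrt{\mathbb ER^2}\le2\sigma T\sqrt{md}$. By the Cauchy–Schwarz inequality and $M\le d$,

$$
\mathbb E[R\,\mathbf 1_{\mathcal E}]\ge\frac\sigma{32}m\sqrt{\frac{dT}M}-\frac\sigma{128}\sqrt{mT}\ge\frac{3\sigma}{128}m\sqrt{\frac{dT}M}.
$$

The right-hand side is positive, so it also bounds $\mathbb E[R\mid\mathcal E]$ from below. The loss distribution conditioned on $\mathcal E$ does not depend on the learner and is supported on valid sequences. This proves the second bound. $\square$

## B Supplement for the Proof of Theorem 1

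### B.1 Proof of Lemma 1

We drop the index $j$. Write $v=v(z)$, $s=s(z)$, $\xi=\langle\hat\ell,v\rangle$ and $c=c(\langle\ell,U\rangle)$. By (1), $v$ lies in the range of $\Sigma$. Hence

$$
\mathbb E\big[\langle\ell,U\rangle\,v^\top\Sigma^+U\big]=\langle\ell,v\rangle,\qquad \mathbb E\big[(v^\top\Sigma^+U)^2\big]=v^\top\Sigma^+v .
$$

The variable $\xi$ is an average of $M$ independent terms. Each has mean $\mathbb E[c\,v^\top\Sigma^+U]$ and second moment at most $J\tau^2v^\top\Sigma^+v$. It follows that $\operatorname{Var}\xi\le s$. By the Cauchy–Schwarz inequality,

$$
\mathbb E\xi-\langle\ell,v\rangle\le\sqrt{2s\beta}\le\frac{\eta s}2+\frac\beta\eta .
$$

*First claim.* Put $X:=\xi-\eta s+1/\eta$, so that $y(z)+1/\eta=\max\{X,0\}$. Put $g:=\langle\ell,v\rangle+(\beta+1)/\eta$, so that $\mathbb EX\le g-\eta s/2$.

The vector $v$ is a difference of two points in the convex hull of $\mathcal A$. Hence $\langle\ell,v\rangle\ge-\rho\ge-1/(2\eta)$, and so $2\eta g\ge1$. This implies $(g-\eta s/2)^2+s\le(g+\eta s/2)^2$. The function $x\mapsto x+\sqrt{x^2+s}$ is nondecreasing, and therefore

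$$
\mathbb E\max\{X,0\}=\frac{\mathbb EX+\mathbb E|X|}2\le\frac{\mathbb EX+\sqrt{(\mathbb EX)^2+s}}2\le\frac{(g-\eta s/2)+(g+\eta s/2)}2=g .
$$

Subtracting $1/\eta$ gives the claim.

*Second claim.* Let $x:=-\eta y(z)=\min\{\eta^2s-\eta\xi,\,1\}$. Then $|x|\le\min\{\eta^2s,1\}+\eta|\xi|$, so $x^2\le2\eta^2s+2\eta^2\xi^2$. Since $e^x\le1+x+x^2$ for $x\le1$,

$$
e^{-\eta y(z)}\le1-\eta\xi+3\eta^2s+2\eta^2\xi^2 .
$$

Let $\mu:=\mathbb E\hat\ell=\Sigma^+\mathbb E[cU]$. Taking expectations gives

$$
\mathbb E\,e^{-\eta y(z)}\le1-\eta\langle\mu,v(z)\rangle+5\eta^2s(z)+2\eta^2\langle\mu,v(z)\rangle^2 .
$$

Now average over $z$ with the distribution of $Z_j$, using (1). The linear term vanishes, the average of $s(z)$ is at most $J\tau^2d/(2M)$, and the average of $2\langle\mu,v(z)\rangle^2$ is at most $\mu^\top\Sigma\mu$. As $U$ lies in the range of $\Sigma$,

$$
\mu^\top\Sigma\mu=\mathbb E[c\,\langle\mu,U\rangle]\le\tau\sqrt{\mu^\top\Sigma\mu},
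$$

so $\mu^\top\Sigma\mu\le\tau^2$. Using $M\le d$, we conclude that

$$
\mathbb E\,e^{G}\le1+\frac{5\eta^2\tau^2Jd}{2M}+\eta^2\tau^2\le1+\frac{4\eta^2\tau^2Jd}M .
$$

Jensen's inequality and $\ln(1+u)\le u$ finish the proof. $\square$

### B.2 Proof of Lemma 2

For $j=1$ we have $\tau_1\ge m$, so nothing is clipped. Let $j\ge2$, and let $(A,B)$ be a level-$j$ pair with shared label $Z$. This label is a list of $k=2^{j-1}<m$ items.

Conditionally on $A$ alone, $Z$ is a uniform sample without replacement from the items of $A$. Hoeffding's inequality holds for such samples (Hoeffding, 1963), and gives

$$
\mathbb P\Big(\Big|\frac mk\sum_{i\in Z}\ell(i)-\langle\ell,A\rangle\Big|>\frac{\tau_j}2\Big)\le2\exp\Big(-\frac{k\tau_j^2}{2m^2}\Big)=\frac2{d^2T}.
$$

The same bound holds for $B$, because $(Z,B)$ and $(Z,A)$ have the same distribution. Thus $|\langle\ell,A-B\rangle|>\tau_j$ with probability at most $4/(d^2T)$. The clipping error never exceeds $m$, so

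$$
\beta_j(\ell)\le\frac M{2\tau_j^2}\cdot\frac{4m^2}{d^2T}=\frac{M\,2^{j-1}}{d^2T\ln(d^2T)}\le\frac1T.\qquad\square
$$

## C Supplement for the Proof of Theorem 3

### C.1 Proof of Lemma 3

Let $D:=\min\{\operatorname{fat}_\alpha(S),T\}$. We may assume $D\ge1$. Take a shattered tree of depth $D$, and divide the rounds into $D$ consecutive blocks, each of length at least $\lfloor T/D\rfloor\ge T/(2D)$.

The adversary starts at the root. During a block spent at the node $(g,r)$, it plays $\ell_t=\sigma_tg$ with independent uniform signs $\sigma_t$. It then turns left if the sum $X$ of these signs is positive, and right otherwise. This adversary is oblivious, and every learner has expected loss zero against it.

The action that realizes the resulting path has loss at most $Xr-|X|\alpha/2$ in the block. The threshold $r$ is fixed before the block starts, so $\mathbb E[Xr]=0$. Khintchine's inequality states that a sum of $k$ uniform signs has expected absolute value at least $\sqrt{k/2}$, so $\mathbb E|X|\ge\frac12\sqrt{T/D}$. Summing over the $D$ blocks gives expected regret at least $\frac\alpha4\sqrt{TD}$. $\square$

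### C.2 Proof of Lemma 4

Process the tests in order while maintaining a set $S$ that contains $a$, starting from $S=\mathcal N$. At test $g_i$, split $S$ into the bins

$$
S_k:=\{b\in S:\ \lfloor\langle g_i,b\rangle/\alpha\rfloor=k\},\qquad k\in\mathbb Z .
$$

Call a bin *full* if $\operatorname{fat}_\alpha(S_k)=\operatorname{fat}_\alpha(S)$. Two bins $S_k$ and $S_{k'}$ with $k'\ge k+2$ cannot both be full. Otherwise, joining their shattered trees under the root $(g_i,(k+\frac32)\alpha)$ would give a deeper tree shattered by $S$.

Let $k_0$ be the smallest index of a full bin, or $0$ if there is none. If $a$ lies in bin $k_0$ or $k_0+1$, write nothing and keep $S$. Otherwise append $(i,k)$ to the record, where $k$ is the bin of $a$, and replace $S$ by $S_k$.

Each entry lowers $\operatorname{fat}_\alpha(S)$ by at least one, and $S$ stays nonempty. This proves property 1. Property 2 holds because the tests are processed in order.

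For property 3, note that $S$ and $k_0$ are determined by the tests and the record so far. At every test, two actions with the same record therefore lie in the same bin, or both lie in the bins $k_0$ and $k_0+1$. In either case their losses on that test differ by less than $2\alpha$. $\square$
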